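# Equilibria of Risk-Averse Meta-Games from Few Runs per Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical game theory evaluates interacting agents by simulating every joint strategy $n$ times and solving the estimated game. For $p$ players with $k$ strategies and mean–variance payoffs, Gao, Lui and Hernandez-Leal (2021) obtained an $\epsilon$-Nash equilibrium with probability $1-\delta$ using $n$ exponential in $p$. Uniform estimation of the payoff table, the standard technique, lowers this to order $\epsilon^{-2}(p\log k+\log(1/\delta))$. We show that far fewer runs suffice if the equilibrium is selected carefully. Our first algorithm returns an $\epsilon$-well-supported equilibrium with $n=O(\epsilon^{-2}\log(pk/\delta))$, under arbitrary dependence among the rewards within a run. When those rewards are independent, our second algorithm returns an $\epsilon$-Nash equilibrium with $n=O(\epsilon^{-2}\log(k/\delta))$, for any number of players. Both bounds are optimal up to constants for small $\epsilon$. The upper bounds also hold for higher moments and conditional value-at-risk.

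## 1. Introduction

Markets populated by learning agents are usually studied through simulators. Empirical game theory (EGT) turns simulations into a normal-form *meta-game*, whose strategies are trading policies or learning algorithms (Wellman et al., 2025). Simulations are expensive, so a basic question is how many times each joint strategy must be run.

In finance, payoffs should reflect risk as well as profit. Theorem 4 of Gao et al. (2021) gives a sample bound for mean–variance payoffs, and they ask about higher moments and other risk measures. Their proof, like the risk-neutral analyses before and after it, makes all $pk^p$ entries of the payoff table accurate simultaneously. Even with optimal concentration inequalities, this requires a number of runs per profile that is linear in $p$.

Checking one *given* mixed profile is much cheaper, since it involves only $pk$ expected payoffs. The difficulty is that a profile chosen from the data may look like an equilibrium only because of noise. With few runs, the empirical game can have exponentially many such false equilibria. We construct selection rules that are unlikely to choose one.

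In summary, we make three contributions. *Odd-One-Out Selection* uses the fact that a suitably discretized empirical game has an odd number of solutions. It needs a number of runs per profile that is logarithmic in $p$ (Theorem 1). *Minimax-Prior Selection* solves a randomized payoff table, and removes the dependence on $p$ when rewards are independent across players (Theorem 2). Lastly, lower bounds show that both rates are optimal and that taking an arbitrary equilibrium of the empirical game cannot achieve them (Theorem 3).

## 2. Preliminaries

### 2.1 Empirical Game Theory

There are $p\ge2$ players, each with strategy set $[k]=\{1,\dots,k\}$, where $k\ge2$. Let $S=[k]^p$ be the set of pure profiles. A *run* of $a\in S$ returns rewards $(R^1,\dots,R^p)$ from an unknown law depending on $a$. Different runs are independent. Rewards within a run may be dependent unless we say otherwise. An algorithm receives $n$ runs of every profile and cannot request more. Throughout, $\delta\in(0,1)$ and logarithms are natural.

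The payoff $h^i(a)$ is a known functional of the law of $R^i$ at $a$. As in Gao et al. (2021), payoffs extend to mixed profiles $x=(x^1,\dots,x^p)$ by expectation. Thus $h^i(b,x^{-i})=\mathbb E_{a\sim x}\,h^i(b,a^{-i})$.

**Definition 1.** A mixed profile $x$ is an *$\epsilon$-Nash equilibrium* if, for every $i$,
$$\max_c h^i(c,x^{-i})-\sum_b x^i_b\,h^i(b,x^{-i})\le\epsilon .$$
It is *$\epsilon$-well-supported* if $\max_c h^i(c,x^{-i})-h^i(b,x^{-i})\le\epsilon$ whenever $x^i_b>0$. The second property implies the first.

### 2.2 Risk-Sensitive Payoffs

Our main example is the mean–variance payoff
$$h^i(a)=\mathbb E[R^i]-\beta\operatorname{Var}[R^i],\qquad |R^i|\le R,\quad\beta\ge0. \tag{1}$$
Its natural scale is $\Lambda=R+\beta R^2$. The *plug-in game* $\hat h$ replaces the two terms by the sample mean and the unbiased sample variance.

Our algorithms only need to estimate a single payoff with constant confidence.

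**Assumption 1.** The payoffs lie in a known bounded interval. For every $\eta>0$ there is a batch size $m(\eta)$ such that the rewards of player $i$ in $m(\eta)$ runs of $a$ yield an estimate $Y^i(a)$ with
$$\mathbb E\exp\big(|Y^i(a)-h^i(a)|/\eta\big)\le e .$$

The estimate may be biased. The following lemma is proved in Appendix A.

**Lemma 1.** Suppose rewards lie in $[-R,R]$.

1. For (1), one may take $m(\eta)=2\lceil2\Lambda^2/\eta^2\rceil$.
2. For a functional that is $L$-Lipschitz in the sup-distance between distribution functions, one may take $m(\eta)=\lceil2L^2/\eta^2\rceil$. This covers conditional value-at-risk at level $\alpha$, with $L=2R/\alpha$, and the $r$-th central moment, with $L=2r(2R)^r$.

## 3. Related Work

Tuyls et al. (2020) showed that every equilibrium of a table with entrywise error $\epsilon$ is a $2\epsilon$-Nash equilibrium of the true game, and derived risk-neutral sample bounds. Areyan Viqueira et al. (2019) allowed dependent payoffs and added Rademacher bounds. Cousins et al. (2022) and Mishra et al. (2022) developed variance-sensitive bounds and adaptive pruning. These methods can save runs on favorable games, but their worst-case guarantees contain the factor $\log(pk^p/\delta)$ per profile. We know of no earlier general bound that avoids it, even for $\beta=0$. Gangwani and Sinha (2026) study the existence and computation of equilibria in sampled games with coherent risk measures.

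We borrow several tools. Both algorithms sample as in the exponential mechanism of McSherry and Talwar (2007). The principle that such stable choices do not overfit is due to Dwork et al. (2015), and our argument conditioning on the output is close to that of Jung et al. (2020). Cummings et al. (2014) study private equilibrium selection for a different purpose, namely protecting a player's type in a large aggregative game.

The first algorithm uses simplicial approximation of fixed points (Scarf, 1967) and minimum joins (Edmonds and Johnson, 1973). It is inspired by matching decoders for topological codes (Dennis et al., 2002). The second uses inverse-gap weights (Abe and Long, 1999). It also uses the observation that large payoff gaps need less accurate estimates, as in Mishra et al. (2022). Its maximization step resembles the density arguments of Göös et al. (2016).

### 3.1 Uniform Estimation with Risk-Averse Payoff

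For $\delta\le1/2$, Theorem 4 of Gao et al. (2021) makes every equilibrium of $\hat h$ a $2\epsilon$-Nash equilibrium of $h$ with $n$ of order
$$\frac{R^2}{\epsilon^2}\log\frac{pk^p}{\delta}+\frac{\beta^2\omega^2}{\epsilon^2}\cdot\frac{pk^p}{\delta},$$
where $\omega$ is a sub-Gaussian parameter of the rewards. Their proof multiplies success probabilities over players and profiles, so it treats all entries as independent.

The second term comes from Chebyshev's inequality and can be reduced by a routine argument (Appendix A). We record the outcome as the benchmark to beat and do not claim it as new.

**Proposition 1.** For (1), suppose $\lfloor n/2\rfloor\ge8\Lambda^2\epsilon^{-2}\log(2pk^p/\delta)$. With probability at least $1-\delta$, every Nash equilibrium of $\hat h$ is an $\epsilon$-well-supported equilibrium of $h$.

**Table 1.** Runs per profile for (1), omitting $\epsilon^{-2}$ and scale factors. Our algorithms are in bold.

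| Method | Runs per profile | Rewards within a run | Guarantee |
|---|---|---|---|
| Gao et al. (2021) | $pk^p/\delta$ | treated as independent | every plug-in equilibrium is $\epsilon$-Nash |
| Uniform estimation | $p\log k+\log(1/\delta)$ | arbitrary | every plug-in equilibrium is $\epsilon$-well-supported |
| **Odd-One-Out Selection** | $\log(pk/\delta)$ | arbitrary | the output is $\epsilon$-well-supported |
| **Minimax-Prior Selection** | $\log(k/\delta)$ | independent | the output is $\epsilon$-Nash |

## 4. Proposed Algorithms

Each algorithm fixes a scale $\eta$ and divides the runs into batches of size $m(\eta)$. In this section and in Appendices B and C, we describe the algorithms in units of $\eta$. After a shift, payoffs lie in $[0,H]$ for a known positive integer $H$. We clip batch estimates to this interval, so
$$Y^i(a)\in[0,H],\qquad \mathbb E\,e^{|Y^i(a)-h^i(a)|}\le e. \tag{2}$$

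### 4.1 Odd-One-Out Selection (OOS)

The idea is that a local error creates or destroys empirical solutions in nearby pairs. We therefore pair up the solutions as cheaply as possible and favor the one left over.

**Local payoff estimates.** A *box* is a nonempty product set $B=B^1\times\dots\times B^p\subseteq S$. Its dimension is the number of factors with more than one element. Define
$$\omega_B(x)=\prod_{l=1}^p|B^l|\Big(\min_{b\in B^l}x^l_b-\max_{b\notin B^l}x^l_b\Big)_+ ,$$
where an empty maximum is $0$. These weights express $x$ as a mixture of uniform distributions on boxes (Appendix B.1). Put
$$\lambda=\log\frac{6pk}{\delta},\quad J=\lceil4\lambda\rceil,\quad t_j=\lceil40(j+1)^22^{-j}\lambda\rceil\ \ (0\le j<J),\quad t_J=1 .$$

Using disjoint batches, form payoff tables $Y_0,\dots,Y_J$, where each entry of $Y_j$ averages $t_j$ batch estimates. The *level* of $B$ is $\min(\dim B,J)$. For a box of level $j$, let $Y(B,i,b)$ be the average of $Y^i_j$ over
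$$B_{i,b}=\{(b,a^{-i}):a\in B\}.$$

**Empirical solutions.** Let $N$ be the number of boxes and let $\kappa=1/(NH)$. Consider the simplex
$$\Sigma=\Big\{z\in\mathbb R_{\ge0}^{[p]\times[k]}:\ \sum_{i,b}z_{i,b}\le pkH+1\Big\}.$$
Map it continuously to mixed profiles by $x(z)^i_b\propto(z_{i,b}-\max_cz_{i,c}+1)_+$. By uniform continuity, we can fix a triangulation of $\Sigma$, independent of the data, such that any two points $z,z'$ of one cell satisfy
$$\|z-z'\|_\infty\le1,\qquad|\omega_B(x(z))-\omega_B(x(z'))|\le\kappa\quad\text{for all }B. \tag{3}$$
Define
$$G_{i,b}(z)=\sum_{B:\ \omega_B(x(z))>\kappa}\omega_B(x(z))\,Y(B,i,b). \tag{4}$$

Label a vertex $z$ by the first pair $(i,b)$ with $z_{i,b}>G_{i,b}(z)$, or by $0$ if there is none. A full-dimensional cell $\sigma$ is *complete* if its vertices carry all $pk+1$ labels. Let $z_\sigma$ be its barycenter and $x_\sigma=x(z_\sigma)$. Its *location* $v_\sigma\in S$ gives each player their first most likely strategy under $x_\sigma$.

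**Pairing.** The Hamming graph on $S$ joins profiles that differ in exactly one coordinate. For an edge set $F$, let $\partial F$ be the set of vertices of odd degree in $F$. For $O\subseteq S$ of odd size, define
$$\Phi_O(v)=\min\{|F|:\partial F=O\triangle\{v\}\},\qquad \pi_O(v)=\frac{e^{-\lambda\Phi_O(v)}}{\sum_{w\in S}e^{-\lambda\Phi_O(w)}} .$$
Here $\triangle$ denotes symmetric difference. The minimum exists because the graph is connected and $|O\triangle\{v\}|$ is even.

> **Algorithm 1: OOS** (scale $\eta=\epsilon/11$)
>
> 1. Form $Y_0,\dots,Y_J$ and label the triangulation.
> 2. Let $O$ be the set of profiles at which an odd number of complete cells are located.
> 3. Draw $V\sim\pi_O$.
> 4. If $V\in O$, return $x_\sigma$ for the first complete cell located at $V$. Otherwise return any fixed profile.

**Theorem 1.** Under Assumption 1, suppose
$$n\ge485\,m(\epsilon/11)\log(6pk/\delta).$$
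Then Algorithm 1 returns an $\epsilon$-well-supported equilibrium of $h$ with probability at least $1-\delta$. In particular, for (1) and $\epsilon\le\Lambda$, it suffices to take $n=O(\Lambda^2\epsilon^{-2}\log(pk/\delta))$.

The proof is in Appendix B.

### 4.2 Minimax-Prior Selection (MPS)

The remaining factor $\log p$ has two sources: the degree of the Hamming graph and the union bound over players. A minimax argument removes the first. To remove the second, we make nearly indifferent players randomize. If there are many such players, their randomization averages out the noise.

Let $\mathcal U=\{0,\dots,H\}^{[p]\times S}$ be the set of integer payoff tables. For each $u\in\mathcal U$, use Brouwer's theorem to fix a mixed profile $x=x[u]$ satisfying
$$x^i_b\propto\frac1{1+kg^i_b},\qquad g^i_b=\max_cu^i(c,x^{-i})-u^i(b,x^{-i}). \tag{5}$$
Choose $b_i$ with $g^i_{b_i}=0$, and put $s_i=1+\min_{b\ne b_i}g^i_b$. A table $y$ *supports* $u$ if
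$$\mathbb E_{a\sim x[u]}\big|y^i(b,a^{-i})-u^i(b,a^{-i})\big|\le1+s_i/16\quad\text{for all }i,b. \tag{6}$$
For this algorithm, set $\lambda=16\log(2k^3/\delta)$ and $K(u,y)=e^{-2\lambda\|u-y\|_1}$.

> **Algorithm 2: MPS** (scale $\eta=\epsilon/55$)
>
> 1. Before seeing the data, find a probability distribution $\rho$ on $\mathcal U$ such that, for every $y\in\mathcal U$,
> $$\sum_u\rho(u)K(u,y)\big(\mathbf 1[y\text{ supports }u]-1+\delta/2\big)\ge0 .$$
> 2. Form $y$ by averaging $\lceil5\lambda\rceil$ batch estimates of each entry and rounding to a nearest integer.
> 3. Draw $U$ with probability proportional to $\rho(u)K(u,y)$, and return $x[U]$.

**Theorem 2.** Suppose Assumption 1 holds and the rewards within each run are independent across players. The linear system in Step 1 is feasible. If
$$n\ge m(\epsilon/55)\,\big\lceil80\log(2k^3/\delta)\big\rceil,$$
then Algorithm 2 returns an $\epsilon$-Nash equilibrium of $h$ with probability at least $1-\delta$. In particular, for (1) and $\epsilon\le\Lambda$, it suffices to take $n=O(\Lambda^2\epsilon^{-2}\log(k/\delta))$, whatever the number of players.

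The proof is in Appendix C.

## 5. Performance Evaluated by Lower Bounds

Can any of the last three rows of Table 1 be improved? The following theorem, proved in Appendix D, shows that each is tight for its guarantee.

**Theorem 3.** Fix $R>0$, $\beta\ge0$, $\delta\le1/100$ and $0<\epsilon\le\Lambda/80$. Consider the games (1) with rewards independent across players. If one of the guarantees below holds with probability at least $1-\delta$ in every such game, then
$$n\ge\frac{\Lambda^2\ell}{7000\,\epsilon^2},$$
with $\ell$ as indicated.

- **(a)** An algorithm returns an $\epsilon$-well-supported equilibrium: $\ell=\log(pk/\delta)$.
- **(b)** An algorithm returns an $\epsilon$-Nash equilibrium, and $\epsilon\le\Lambda/(40p)$: $\ell=\log(k/\delta)$.
- **(c)** Every Nash equilibrium of $\hat h$ is an $\epsilon$-Nash equilibrium of $h$: $\ell=\log(k^p/\delta)$.

Part (c) shows that selecting the equilibrium is necessary for the rates in Theorems 1 and 2.

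## 6. Discussion

Our results concern the number of runs per profile. The total number of runs is still exponential in $p$, as it must be for sufficiently small constant accuracy (Rubinstein, 2016). Both algorithms are finite procedures, but neither is computationally efficient, and we have not optimized constants. Unlike Proposition 1, they need independent runs at different profiles. They therefore do not cover simulations that share random seeds across profiles.

One gap remains for ordinary Nash equilibria with dependent rewards. For small $\epsilon$, our bounds place the optimal logarithmic factor between $\log(k/\delta)$ and $\log(pk/\delta)$.

## 7. Conclusions

Finding a well-supported equilibrium of a risk-sensitive meta-game takes the same order of runs per profile as the standard test of one given profile. For ordinary Nash equilibria with independent rewards, the number of runs need not grow with the number of players at all. Attaining these rates with practical equilibrium solvers is a natural next problem.

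## References

- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Areyan Viqueira, E., Cousins, C., Upfal, E. and Greenwald, A. (2019). Learning equilibria of simulation-based games. arXiv:1905.13379.
- Cousins, C., Mishra, B., Areyan Viqueira, E. and Greenwald, A. (2022). Computational and data requirements for learning generic properties of simulation-based games. arXiv:2208.06400.
- Cummings, R., Kearns, M., Roth, A. and Wu, Z. S. (2014). Privacy and truthful equilibrium selection for aggregative games. arXiv:1407.7740.
- Dennis, E., Kitaev, A., Landahl, A. and Preskill, J. (2002). Topological quantum memory. *J. Math. Phys.* 43.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
- Edmonds, J. and Johnson, E. (1973). Matching, Euler tours and the Chinese postman. *Math. Programming* 5.
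- Gangwani, B. and Sinha, A. (2026). Data-driven games with coherent risk measures. arXiv:2605.19302.
- Gao, Y., Lui, K. Y. C. and Hernandez-Leal, P. (2021). Robust risk-sensitive reinforcement learning agents for trading markets. arXiv:2107.08083.
- Göös, M., Lovett, S., Meka, R., Watson, T. and Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM J. Comput.* 45.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Jung, C., Ligett, K., Neel, S., Roth, A., Sharifi-Malvajerdi, S. and Shenfeld, M. (2020). A new analysis of differential privacy's generalization guarantees. *ITCS*.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Mishra, B., Cousins, C. and Greenwald, A. (2022). Regret pruning for learning equilibria in simulation-based games. arXiv:2211.16670.
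- Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- Scarf, H. (1967). The approximation of fixed points of a continuous mapping. *SIAM J. Appl. Math.* 15.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Tuyls, K., Perolat, J., Lanctot, M., Hughes, E., Everett, R., Leibo, J., Szepesvári, C. and Graepel, T. (2020). Bounds and dynamics for empirical game theoretic analysis. *Auton. Agents Multi-Agent Syst.* 34.
- Wellman, M., Tuyls, K. and Greenwald, A. (2025). Empirical game theoretic analysis: a survey. *JAIR* 82.

# Appendix

## A. Proofs of Lemma 1 and Proposition 1

For two independent rewards $X,X'$ with the same law, put
$$\xi=\tfrac12(X+X')-\tfrac\beta2(X-X')^2 .$$
This is an unbiased estimate of (1), and it lies in an interval of length $2\Lambda$.

*Lemma 1, part 1.* Let $Y$ average $r\ge2\Lambda^2/\eta^2$ independent copies of $\xi$. Hoeffding's lemma gives
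$$\mathbb Ee^{|Y-h|/\eta}\le2e^{\Lambda^2/(2r\eta^2)}\le2e^{1/4}<e.$$

*Lemma 1, part 2.* The empirical distribution function of $m$ samples satisfies $\mathbb P(\|F_m-F\|_\infty>t)\le2e^{-2mt^2}$ (Massart, 1990). Let $Y$ be the functional evaluated at $F_m$, with $m\ge2L^2/\eta^2$. Then
$$\mathbb Ee^{|Y-h|/\eta}\le1+2\int_0^\infty e^{t-4t^2}\,dt\le1+2e^{1/16}\Big(\frac18+\frac{\sqrt\pi}4\Big)<e .$$

Conditional value-at-risk equals $\max_{|z|\le R}\{z-\alpha^{-1}\int_{-R}^zF\}$, which gives $L=2R/\alpha$. For central moments, the quantile coupling of $F$ and $F'$ has $\mathbb E|X-X'|\le2R\|F-F'\|_\infty$. Their $r$-th central moments differ by at most $2r(2R)^{r-1}\mathbb E|X-X'|$, which gives $L=2r(2R)^r$. ∎

*Proposition 1.* Each plug-in entry is the U-statistic with kernel $\xi$. Hoeffding's (1963) inequality for U-statistics of order two gives
$$\mathbb P(|\hat h^i(a)-h^i(a)|\ge t)\le2\exp\big(-2\lfloor n/2\rfloor t^2/(2\Lambda)^2\big).$$
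Take $t=\epsilon/2$ and a union bound over the $pk^p$ entries. On the resulting event, every best reply in $\hat h$ is within $\epsilon$ of a best reply in $h$. ∎

## B. Proof of Theorem 1

Note that $\lambda>3$ and $J+1\le5\lambda$. Since $\sum_{j\ge0}(j+1)^22^{-j}=12$, the algorithm uses at most $480\lambda+J+1\le485\lambda$ batches per profile.

### B.1 Complete cells

For $t\in[0,1)$, the level set $\{b:x^l_b>t\}$ equals a given nonempty set $A$ on an interval of length $(\min_Ax^l-\max_{A^c}x^l)_+$. Integrating over $t$ and taking products over players gives
$$x^1\otimes\dots\otimes x^p=\sum_B\omega_B(x)\operatorname{Unif}(B).$$
In particular, the weights sum to one. If $h(B,i,b)$ is the average of $h^i$ over $B_{i,b}$, then
$$h^i(b,x^{-i})=\sum_B\omega_B(x)\,h(B,i,b). \tag{7}$$

For $v\in S$, let $E_j(v)$ be the event that some box $B\ni v$ of level $j$ and some pair $(i,b)$ satisfy $|Y(B,i,b)-h(B,i,b)|>2$.

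**Lemma B.1.** For all values of the tables in $[0,H]$:

1. The set $O$ has odd size.
2. The labels of a cell $\sigma$ depend only on the estimates $Y(B,i,b)$ with $B\ni v_\sigma$.
3. If $\sigma$ is complete and no event $E_j(v_\sigma)$ occurs, then $x_\sigma$ is $11$-well-supported.

*Proof.* (1) We use Sperner's lemma in the following form. Associate a different label with each facet of a triangulated simplex. If no vertex on a facet carries that facet's label, then the number of cells carrying all labels is odd.

We have $0\le G_{i,b}\le H$. Hence label $(i,b)$ does not occur on the facet $z_{i,b}=0$. On the facet $\sum z_{i,b}=pkH+1$ some coordinate exceeds $H$, so label $0$ does not occur there. The number of complete cells is therefore odd, and so is $|O|$.

(2) Suppose $B$ appears in (4) at a vertex of $\sigma$. By (3), $\omega_B(x_\sigma)>0$. Each $B^l$ then contains every maximizer of $x^l_\sigma$, so $v_\sigma\in B$.

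(3) At every vertex $z$ of $\sigma$,
$$|G_{i,b}(z)-h^i(b,x_\sigma^{-i})|\le2+N\kappa H+N\kappa H=4 .$$
By (7), the three terms bound the estimation error, the boxes omitted from (4), and the change from $x(z)$ to $x_\sigma$.

The vertex labelled $0$ has $z_{i,b}\le G_{i,b}(z)$. The vertex labelled $(i,b)$ has $z_{i,b}>G_{i,b}(z)$. Together with (3), these give $|(z_\sigma)_{i,b}-h^i(b,x_\sigma^{-i})|\le5$ for all $i,b$. A strategy $b$ in the support of $x^i_\sigma$ satisfies $(z_\sigma)_{i,b}>\max_c(z_\sigma)_{i,c}-1$. Its true payoff is therefore within $11$ of the best. ∎

### B.2 Stability of the pairing

**Lemma B.2.** Let $O,O'\subseteq S$ have odd size.

1. $\pi_O(S\setminus O)\le pk\,e^{-\lambda}$.
2. If $O\triangle O'$ lies in a set of Hamming diameter at most $D$, then $\pi_O(v)\le e^{2\lambda D}\pi_{O'}(v)$ for every $v$.

*Proof.* We use throughout that $\partial(F\triangle F')=\partial F\triangle\partial F'$.

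(1) If $v\notin O$, an optimal edge set for $\Phi_O(v)$ has odd degree at $v$, so it contains an edge $vw$. Deleting this edge leaves a set with boundary $O\triangle\{w\}$. Hence $\pi_O(v)\le e^{-\lambda}\pi_O(w)$. Now sum over $v\notin O$, using that each $w$ has fewer than $pk$ neighbors.

(2) We first show that, for all $v,w$,
$$\Phi_O(w)+\Phi_{O'}(v)\le\Phi_O(v)+\Phi_{O'}(w)+2D. \tag{8}$$
We may assume $v\ne w$. Let $F$ attain $\Phi_O(v)$, let $F'$ attain $\Phi_{O'}(w)$, and put $W=F\triangle F'$. Then $\partial W=\{v,w\}\triangle O\triangle O'$.

We construct edge sets $P\subseteq W$ and $Q$ with $|Q|\le D$ and $\partial(P\triangle Q)=\{v,w\}$.

- Suppose $v$ and $w$ lie in one component of the graph $(S,W)$. Let $P$ be a path between them in $W$, and let $Q=\emptyset$.
- Suppose they lie in different components. Every component has an even number of odd-degree vertices. So the component of $v$ contains a point $c\in O\triangle O'$, and that of $w$ contains a point $c'\in O\triangle O'$. Let $P$ be the union of paths in $W$ from $v$ to $c$ and from $w$ to $c'$, possibly of length zero. Let $Q$ be a shortest Hamming path from $c$ to $c'$.

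The sets $F\triangle P\triangle Q$ and $F'\triangle P\triangle Q$ have boundaries $O\triangle\{w\}$ and $O'\triangle\{v\}$, respectively. Each edge of $P$ lies in exactly one of $F,F'$, so
$$|F\triangle P|+|F'\triangle P|=|F|+|F'|.$$
Taking symmetric differences with $Q$ adds at most $2D$ edges in total. This proves (8). Consequently,
$$\frac1{\pi_O(v)}=\sum_we^{-\lambda(\Phi_O(w)-\Phi_O(v))}\ge e^{-2\lambda D}\sum_we^{-\lambda(\Phi_{O'}(w)-\Phi_{O'}(v))}=\frac{e^{-2\lambda D}}{\pi_{O'}(v)}.\qquad∎$$

The bound depends only on the diameter of the change, however many solutions it creates or destroys.

### B.3 Errors near a fixed profile

**Lemma B.3.** For $j<J$ and every $v$, we have $\mathbb P(E_j(v))\le2e^{-9(j+1)\lambda}$. Moreover, $\mathbb P(\bigcup_vE_J(v))\le e^{-\lambda}$.

*Proof.* Fix a box $B\ni v$ of level $j\le J$ and a pair $(i,b)$. The quantity $Y(B,i,b)$ averages $t_j|B_{i,b}|$ estimates from disjoint batches, which are independent. By (2) and Markov's inequality, its error exceeds $2$ with probability at most $e^{-t_j|B_{i,b}|}$.

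Put $s=\sum_{l\ne i}(|B^l|-1)$, and let $d$ count the indices $l\ne i$ with $|B^l|\ge2$. Then $d\ge j-1$. If $d\ge1$, the largest of these factors has size at least $1+s/d$, so $|B_{i,b}|\ge2^{d-1}(1+s/d)$. Including the case $d=0$, we obtain
$$|B_{i,b}|\ge(s+1)\frac{2^{d-1}}{d+1}\ge(s+1)\frac{2^j}{4(j+1)}. \tag{9}$$
The second inequality uses that $2^{d-1}/(d+1)$ is nondecreasing on the nonnegative integers.

At a fixed level, the error depends on $B$ only through $(B^l)_{l\ne i}$. Given $v$ and $s$, there are at most $(pk)^{s+1}$ choices of $i$, $b$ and these factors. Recall also that $pk\le e^\lambda$.

For $j<J$, (9) gives $t_j|B_{i,b}|\ge10(s+1)(j+1)\lambda$. Therefore
$$\mathbb P(E_j(v))\le\sum_{s\ge0}e^{-9(s+1)(j+1)\lambda}\le2e^{-9(j+1)\lambda}.$$

For $j=J$, use $p\le e^\lambda/12$ and $(16/e)^\lambda\ge5\lambda^2$, the latter valid for $\lambda\ge3$. They give
$$\frac{2^J}{4(J+1)}\ge\frac{16^\lambda}{20\lambda}\ge3p\lambda .$$
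The same summation now yields $\mathbb P(E_J(v))\le2e^{-(3p-1)\lambda}$. A union bound over the $k^p\le e^{p\lambda}$ profiles gives $2e^{-(2p-1)\lambda}\le e^{-\lambda}$. ∎

### B.4 Errors near the selected profile

Fix $j<J$ and $v\in S$. Let $Z$ consist of the entries of $Y_j$, for all players, at profiles within distance $j+1$ of $v$. Let $Z'$ consist of all other entries of all tables. They come from disjoint sets of runs, so $Z$ and $Z'$ are independent.

If a level-$j$ box $B$ contains $w$, then every $B_{i,b}$ lies within distance $j+1$ of $w$. This has two consequences. First, $E_j(v)$ is determined by $Z$. Second, by Lemma B.1(2), changing $Z$ can change $O$ only within distance $2(j+1)$ of $v$. That ball has diameter at most $4(j+1)$.

Lemma B.2(2) therefore gives, for any two values $\zeta,\tilde\zeta$ of $Z$,
$$\pi_{O(\zeta,Z')}(v)\le e^{8(j+1)\lambda}\,\pi_{O(\tilde\zeta,Z')}(v).$$
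Averaging $\tilde\zeta$ over the law of $Z$ yields
$$\mathbb P(V=v\mid Z,Z')\le e^{8(j+1)\lambda}\,\mathbb P(V=v\mid Z').$$
Multiply by the indicator of $E_j(v)$ and take expectations. By independence and Lemma B.3,
$$\mathbb P\big(V=v,\ E_j(v)\big)\le2e^{-(j+1)\lambda}\,\mathbb P(V=v).$$

The sum over all $v$ and all $j<J$ is at most $4e^{-\lambda}$. Level $J$ contributes at most $e^{-\lambda}$ by Lemma B.3. The event $V\notin O$ has probability at most $pke^{-\lambda}$ by Lemma B.2(1). The total is at most $(pk+5)e^{-\lambda}\le\delta$.

Outside these events, Lemma B.1(3) shows that the output is $11$-well-supported. In the original units, this accuracy is $11\eta=\epsilon$. ∎

## C. Proof of Theorem 2

### C.1 A general selection lemma

Index the entries of a table by $q\in[p]\times S$. A *test* is a pair $(w,s)$, where $w$ is a probability vector on entries and $s>0$. Its *cost* is $\exp(-\lambda s/\|w\|_\infty)$.

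The following lemma produces a random table that is accurate on its own tests. The tests may depend on the table in any way.

**Lemma C.1.** Let $\lambda\ge2$, let $t\ge5\lambda$ be an integer, and put $K(u,y)=e^{-2\lambda\|u-y\|_1}$. Attach to each $u\in\mathcal U$ a finite list $\mathcal T(u)$ of tests with total cost at most $\gamma$. Say that $y$ supports $u$ if
$$\sum_qw_q|y_q-u_q|\le1+s\quad\text{for all }(w,s)\in\mathcal T(u).$$

1. There is a distribution $\rho$ on $\mathcal U$ such that, for every $y\in\mathcal U$,
$$\sum_u\rho(u)K(u,y)\big(\mathbf 1[y\text{ supports }u]-1+\gamma\big)\ge0. \tag{10}$$
2. Let $y$ have independent entries, each a rounded average of $t$ independent estimates satisfying (2). For any $\rho$ as in part 1, draw $U$ from $\pi(u\mid y)\propto\rho(u)K(u,y)$. With probability at least $1-2\gamma$,
$$\sum_qw_q|U_q-h_q|\le20+2s\quad\text{for all }(w,s)\in\mathcal T(U).$$

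*Proof of part 1.* Let $\mu$ be any distribution on $\mathcal U$. Choose $u$ to maximize $\sum_y\mu(y)K(u,y)$, and define $\nu(y)\propto\mu(y)K(u,y)$.

Fix a set $A$ of entries and values $c\in\{0,\dots,H\}^A$. Let $u'$ agree with $c$ on $A$ and with $u$ elsewhere. Whenever $y_A=c$, we have $K(u',y)=e^{2\lambda\|c-u_A\|_1}K(u,y)$. Maximality of $u$ therefore implies
$$\nu(y_A=c)\le e^{-2\lambda\|c-u_A\|_1}. \tag{11}$$

Let $0\le\theta_q\le\lambda$. Write each factor $e^{\theta_q|y_q-u_q|}$ as $1+(e^{\theta_q|y_q-u_q|}-1)$ and expand their product. All terms are nonnegative, so (11) applies to each and gives
$$\mathbb E_\nu\exp\Big(\sum_q\theta_q|y_q-u_q|\Big)\le\prod_q\Big(1+2\sum_{r\ge1}(e^{\theta_qr}-1)e^{-2\lambda r}\Big).$$
By convexity, $e^{\theta_qr}-1\le(\theta_q/\lambda)e^{\lambda r}$. Each factor on the right is thus at most
$$1+\frac{2\theta_q}{\lambda(e^\lambda-1)}\le e^{\theta_q}.$$

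For a test $(w,s)$, take $\theta_q=\lambda w_q/\|w\|_\infty$. By Markov's inequality, $\nu(\sum_qw_q|y_q-u_q|>1+s)$ is at most the cost of the test. Hence $\nu(y\text{ supports }u)\ge1-\gamma$, that is,
$$\sum_y\mu(y)K(u,y)\big(\mathbf 1[y\text{ supports }u]-1+\gamma\big)\ge0 .$$
We have found such a $u$ for every $\mu$. The minimax theorem for finite zero-sum games now gives (10).

*Proof of part 2.* By (10), for every $y$, the table $U$ is supported by $y$ with conditional probability at least $1-\gamma$. It remains to compare $y$ with $h$ on the tests of $U$.

Let $h^\circ_q$ be a nearest integer to $h_q$, and put $D_q=|y_q-h^\circ_q|$. Then $D_q$ is at most $1$ plus the average absolute error of the $t$ estimates. So (2) gives $\mathbb Ee^{tD_q}\le e^{2t}$. By Jensen's inequality,
$$\mathbb Ee^{5\lambda D_q}\le e^{10\lambda},\qquad\mathbb ED_q\le2,\qquad\mathbb Ee^{-4\lambda D_q}\ge e^{-8\lambda}.$$

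If $\rho(u)>0$, then $\log\pi(u\mid y)$ is $4\lambda$-Lipschitz in $y$ for the $\ell_1$ norm. Indeed, the kernel and the normalizing sum each contribute $2\lambda$.

Condition on $U=u$ and on all other entries $y_{-q}$. By independence and Bayes' rule, the conditional law of $y_q$ is its original law reweighted in proportion to
$$\varphi(y_q)=\frac{\pi(u\mid y_q,y_{-q})}{\pi(u\mid h^\circ_q,y_{-q})}\in\big[e^{-4\lambda D_q},e^{4\lambda D_q}\big].$$
Consequently,
$$\mathbb E[e^{\lambda D_q}\mid U,y_{-q}]\le\frac{\mathbb Ee^{5\lambda D_q}}{\mathbb Ee^{-4\lambda D_q}}\le e^{18\lambda}.$$

Jensen's inequality extends this to $\mathbb E[e^{\theta D_q}\mid U,y_{-q}]\le e^{18\theta}$ for $0\le\theta\le\lambda$. Removing one factor at a time, we obtain
$$\mathbb E\Big[\exp\Big(\sum_q\theta_qD_q\Big)\ \Big|\ U=u\Big]\le\exp\Big(18\sum_q\theta_q\Big)\qquad(0\le\theta_q\le\lambda).$$

Given $U=u$, the list $\mathcal T(u)$ is fixed. For each of its tests, take $\theta_q=\lambda w_q/\|w\|_\infty$ and apply Markov's inequality. With conditional probability at least $1-\gamma$, every test has $\sum_qw_qD_q\le18+s$.

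On the intersection of the two good events, the triangle inequality gives
$$\sum_qw_q|U_q-h_q|\le(1+s)+(18+s)+\tfrac12\le20+2s.\qquad∎$$

### C.2 Tests whose total cost does not depend on $p$

Fix $u$ and write $x=x[u]$. For each player, the normalizing sum in (5) lies in $[1,k]$. Hence
$$\sum_bx^i_bg^i_b\le1,\qquad x^i_b\ge\frac1{k^2(1+g^i_b)}. \tag{12}$$
Strategy $b_i$ has the largest probability, and some other strategy has gap $s_i-1$. It follows that
$$\max_bx^i_b\le1-\frac1{k^2s_i}.$$

Let $w_{i,b}$ be the law of the entry $(i,(b,a^{-i}))$ when $a\sim x$. Attach to $u$ the $pk$ tests $(w_{i,b},s_i/16)$. The notion of support in Lemma C.1 is then exactly (6).

Put $Q=\sum_i1/s_i$ and $M=\max\{1,e^{(Q-1)/k^2}\}$. Since $s_i\ge1$,
$$\|w_{i,b}\|_\infty=\prod_{l\ne i}\max_cx^l_c\le\frac1M,\qquad Q\le1+k^2\log M\le k^2M .$$
For $\alpha,z\ge1$ we have $e^{-\alpha z}\le e^{-\alpha}/z$. Taking $\alpha=\lambda/16$, the total cost is at most
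$$k\sum_ie^{-\alpha s_iM}\le ke^{-\alpha}\frac QM\le k^3e^{-\alpha}=\frac\delta2 .$$
Thus Lemma C.1 applies with $\gamma=\delta/2$. In particular, Step 1 of Algorithm 2 is feasible.

### C.3 Regret of the output

The entries of $y$ are independent, because rewards are independent across runs and players. By Lemma C.1(2), with probability at least $1-\delta$, the profile $x=x[U]$ satisfies
$$|U^i(b,x^{-i})-h^i(b,x^{-i})|\le20+s_i/8\quad\text{for all }i,b.$$
Every payoff difference between two strategies of player $i$ is then accurate to within $\Delta_i=40+s_i/4$. There are two cases.

- If $s_i\le56$, then (12) bounds the true regret of player $i$ by $1+\Delta_i\le55$.
- If $s_i>56$, then $\Delta_i<s_i-1\le g^i_b$ for all $b\ne b_i$. So $b_i$ is a true best reply, and each true gap is at most $2g^i_b$. By (12), the true regret is at most $2$.

In the original units, every player has regret at most $55\eta=\epsilon$. ∎

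## D. Proof of Theorem 3

Let $P_\theta$ be the law that gives reward $-R$ with probability $\theta$, and $0$ otherwise. Its payoff is
$$f(\theta)=-R\theta-\beta R^2\theta(1-\theta),$$
and $f'\le-\Lambda/2$ on $[0,1/4]$. Put $\tau=5\epsilon/\Lambda\le1/16$. Call the laws $P_{1/8-\tau}$, $P_{1/8}$ and $P_{1/8+\tau}$ *high*, *middle* and *low*. Consecutive payoffs differ by at least $2.5\epsilon$.

The bound $\mathrm{KL}(P_\theta\|P_{\theta'})\le(\theta-\theta')^2/(\theta'(1-\theta'))$ shows that any two of these laws have divergence at most $69\tau^2$. All games below have independent rewards. If two of them differ by such substitutions in two entries, their data laws have divergence at most
$$\mathcal K=3450\,n\epsilon^2/\Lambda^2 .$$
It suffices to prove $\mathcal K\ge\ell/2$ in each part.

**A testing bound.** Suppose $M\ge2$ games have disjoint solution sets $A_1,\dots,A_M$ and pairwise divergences at most $\mathcal K$. Suppose an algorithm succeeds in each with probability at least $1-\delta$. In game 1, its output lies in some $A_r$, $r\ne1$, with probability at most $\delta/(M-1)$. In game $r$, the same event has probability at least $1-\delta$. The data-processing inequality gives
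$$\mathcal K\ge(1-\delta)\log\frac{M-1}{\delta}-\log2 .$$
If $(M-1)/\delta\ge e^\ell/4$ and $\ell\ge5$, the right side is at least $0.99(\ell-\log4)-\log2\ge\ell/2$. In (a) and (b), we have $\ell\ge\log200>5$.

**Part (a).** Define a game for each $i\in[p]$ and each $b\ne1$. Every player receives the middle law when playing $1$ and the low law otherwise. The only exception is that player $i$ receives the high law when playing $b$ while everyone else plays $1$.

In an $\epsilon$-well-supported equilibrium, all players other than $i$ must play $1$. Player $i$ must then play $b$. The solution sets are therefore disjoint, and any two games differ in two entries. Since $M=p(k-1)$ satisfies $M-1\ge pk/4$, the testing bound applies.

**Part (b).** Define a game for each $b\in[k]$. Every player $l\ge2$ receives $P_0$ when playing $1$ and $P_{1/4}$ otherwise. Player 1 receives the high law at $(b,1,\dots,1)$ and the low law elsewhere.

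A player $l\ge2$ loses at least $\Lambda/8$ by leaving strategy $1$. In an $\epsilon$-Nash equilibrium, each does so with probability at most $8\epsilon/\Lambda\le1/(5p)$. So all of them play $1$ with probability at least $4/5$.

Strategy $b$ then beats every other strategy of player 1 by at least $4\epsilon$, which forces $x^1_b\ge3/4$. The solution sets are disjoint, any two games differ in two entries, and $M-1=k-1\ge k/2$. The testing bound applies again.

**Part (c).** Let players $2,\dots,p$ always receive $0$. Let player 1 receive the high law when playing $1$ and the low law otherwise. For a fixed $a^{-1}$, let $A$ be the event that $1$ is the unique maximizer of $\hat h^1(\cdot,a^{-1})$, and put $q=\mathbb P(A^c)$.

Let $\mathbb P'$ be the data law after exchanging player 1's reward laws for strategies $1$ and $2$ at this $a^{-1}$. By symmetry, $\mathbb P'(A)\le q$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) states that
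$$\mathbb P(A^c)+\mathbb P'(A)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.$$
Hence $q\ge e^{-\mathcal K}/4$.

If $A$ fails, some profile $(b,a^{-1})$ with $b\ne1$ is a pure equilibrium of $\hat h$, and its true regret is at least $5\epsilon$. These failures are independent over the $k^{p-1}$ choices of $a^{-1}$. The guarantee therefore requires $(1-q)^{k^{p-1}}\ge1-\delta$, which implies $qk^{p-1}\le2\delta$. Since $p\ge2$ and $\delta\le1/100$,
$$\mathcal K\ge\log\frac{k^{p-1}}{8\delta}\ge\frac12\log\frac{k^p}{\delta}.\qquad∎$$
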